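# Lower bounds for solving variational inequality problems by convex minimization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone variational inequality problems in which the operator is known, while the feasible set, a closed convex subset of the unit ball, can be accessed only by minimizing continuous convex functions over it. This allows Bregman projections with arbitrary, adaptively chosen auxiliary functions. For deterministic methods with feasible output, we determine the best worst-case gap after $N$ minimizations in two cases. For the rotation by $\pi/2$ in a Hilbert space of dimension at least $2N$, it is exactly $1/(2N)$. For a bounded skew operator on a reflexive space $X$, acting pointwise on $L^2([0,1];X)$, it is determined up to absolute constants by the area which $X$-valued martingales can sweep out. Consequently, for reflexive $Y$, the pointwise rotation of $Y\times Y^*$ admits the rate $1/N$ if and only if $Y$ is a UMD space. For each $p>2$ we construct a skew operator, on a uniformly convex and uniformly smooth space, whose optimal rate is $N^{-2/p}$.

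**Keywords:** Area convexity, Bregman projection, Korpelevich's method, Oracle complexity, UMD space.

**AMS Classification:** 49J40, 90C60, 46B09.

## 1 Introduction

Let $B$ be a real reflexive Banach space with closed unit ball $U$, let $T:B\to B^*$ be continuous and monotone, and let $C\subset U$ be nonempty, closed and convex. The problem VIP$(T,C)$ asks for $x^*\in C$ with $\langle T(x^*),y-x^*\rangle\ge0$ for every $y\in C$. We measure accuracy by
$$\operatorname{gap}_C(x)=\sup_{y\in C}\langle T(y),x-y\rangle .$$
On $C$ this function is nonnegative, and by Minty's lemma it vanishes precisely at the solutions.

Iusem and Nasri [10] extended Korpelevich's method [11] to Banach spaces by means of the Bregman projections $\Pi^g$ of an auxiliary function $g$. Their iteration has the form
$$z^k=(g')^{-1}\big[g'(x^k)-\beta_kT(x^k)\big],\qquad x^{k+1}=\Pi^g_C\big(\Pi^g_{H_k}(x^k)\big),\tag{1}$$
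where the hyperplane $H_k$ comes from a search on the segment between $x^k$ and $\Pi_C^g(z^k)$. The search spends evaluations of $T$ in order to save projections onto $C$. The function $g$ is left to the user, so a projection is really the minimization over $C$ of a convex function of one's choice. The application in [10] has a nonsymmetric linear part, and the authors observe that it is therefore not an optimization problem.

These features suggest a way of measuring how far (1) can be improved. Suppose that $T$ is known completely, and that at each step we may minimize *any* continuous convex function over $C$. If $T$ is a gradient, one step solves the problem. How many are needed otherwise? The question covers (1) with every choice of $g$, even one that changes at each iteration. It also covers the classical reductions to sequences of convex programs [3], [4], when their auxiliary functions are finite and convex on $B$.

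The standard complexity result concerns a different resource.

**Theorem 1.1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for monotone $1$-Lipschitz operators on Euclidean spaces and sets $C\subset U$.*

*i) With a suitable constant stepsize and averaging, $N$ iterations of Korpelevich's method give a gap of at most $c_1/N$.*

*ii) In large enough dimension, no deterministic method which learns $T$ from $N$ evaluations can guarantee a gap below $c_2/N$.*

*Proof.* See [17] and [16]. □

Further lower bounds which hide the operator appear in [19] and [15]. Other results fix the kind of subproblem: proximal steps in [26], resolvents in [20], and linear minimizations in [12] and [8]. Orthogonal projections are counted separately from subgradients in [25]. None of these results limits a method which knows $T$ and can solve arbitrary convex programs over $C$, and we know of no earlier lower bound for such methods.

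Let $\mathcal E_N(T)$ be the best gap which a deterministic method with feasible output can guarantee, for all $C\subset U$, after $N$ minimizations. We prove the following.

* For the rotation $J$ by $\pi/2$ in a Hilbert space of dimension at least $2N$, we have $\mathcal E_N(J)=1/(2N)$. Orthogonal projections attain this value, so other auxiliary functions do not improve even the constant. In infinite dimension the bound also holds for randomized methods which use strictly convex differentiable functions (Theorem 4.6).
* If a bounded skew operator $S$ on a reflexive space $X$ acts pointwise on $L^2([0,1];X)$, then for $N\ge2$ the optimal gap lies between $\mathcal A_N(S)/(14N)$ and $15\mathcal A_N(S)/N$. Here $\mathcal A_N(S)$ is a martingale area constant (Theorem 4.7).
* For $Y$ reflexive, $X=Y\times Y^*$ and $S(y,y^*)=(y^*,-y)$, this optimal gap is $O(1/N)$ exactly when $Y$ is a UMD space. Every rate $N^{-2/p}$ with $p>2$ is optimal for some skew operator on a uniformly convex and uniformly smooth space (Corollaries 5.1 and 5.2).
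* For the differential game operator of [10], with an unknown feasible set, the optimal worst-case reduction of the distance to the solution is $2-\sqrt3$ per minimization, in a suitable equivalent norm (Section 5).

The lower bounds are the main novelty. They all come from a selection principle for convex functions, Lemma 4.3. The upper bounds build on known ideas. In Hilbert spaces we use the Peaceman–Rachford method [14], whose ergodic and linear rates are studied in [5] and [7]. In Banach spaces we use Sherman's area convexity [23] within Nesterov's dual extrapolation [18]. We obtain the auxiliary function by optimizing over martingales, a device of Pisier [21] and Burkholder [2]. It was used in online learning in [24] and, in connection with UMD spaces, in [6].

Section 2 fixes the model and collects the tools. Section 3 presents the two algorithms behind the upper bounds. Section 4 contains the main theorems, and Section 5 applies them to particular spaces and operators.

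## 2 Preliminaries

Let $\mathcal C$ be the family of nonempty closed convex subsets of $U$.

**Definition 2.1.**

*i) A query is a continuous convex function $f:B\to\mathbb R$. An answer to $f$ on $C$ is a pair $(x,n)$ with*
$$x\in C,\qquad n\in\partial f(x),\qquad \langle n,y-x\rangle\ge0\quad\forall y\in C .$$

*ii) A method with $N$ queries chooses each query as a function of the previous answers, and an output $\hat x\in B$ as a function of all $N$ answers. These functions may depend on $T$ and $N$ in any way.*

*iii) The method is feasible if $\hat x\in C$ whenever $C\in\mathcal C$ and all the pairs it received are answers on $C$.*

*iv) $\mathcal E_N(T)$ is the infimum, over feasible methods with $N$ queries, of the supremum of $\operatorname{gap}_C(\hat x)$ over all $C\in\mathcal C$ and all answers on $C$.*

The first components of the answers are exactly the minimizers of $f$ on $C$, and these exist by reflexivity. Let $\mathcal F$ be the class of strictly convex, Gâteaux differentiable queries. This is the class of auxiliary functions of [10], and its members have unique answers. The projection $\Pi_C^g(z)$ is obtained from the query $g-\langle g'(z),\cdot\rangle$.

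Only queries are counted, and all other computation is free. Feasibility is a mild requirement, since one more query gives a nearest point of $C$ to $\hat x$. Thus, for bounded linear monotone $T$, every method with $N$ queries has a worst-case value of $\operatorname{gap}_C(\hat x)+\|T\|\operatorname{dist}(\hat x,C)$ of at least $\mathcal E_{N+1}(T)$.

We call $S:X\to X^*$ *skew* if it is bounded and linear and $\langle Sx,x\rangle=0$ for all $x$. Skew operators are monotone and Lipschitz continuous. A *rotation* of a Hilbert space will mean an orthogonal operator $J$ with $J^2=-I$. Rotations are skew.

**Definition 2.2.** *Let $S:X\to X^*$ be skew.*

*i) A tree in $X$ is a finite rooted tree whose nodes $\nu$ carry points $x_\nu\in X$ and weights $\pi_\nu>0$. The root has weight $1$. Each node $\nu$ other than a leaf satisfies $\pi_\nu=\sum_\mu\pi_\mu$ and $\pi_\nu x_\nu=\sum_\mu\pi_\mu x_\mu$, where $\mu$ runs over its children. Some of the nodes which have exactly three children, of equal weight, are designated as marked.*

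*ii) If the children of a marked node $\nu$ carry the points $x_\nu+d_{\nu,j}$, $j\in\mathbb Z_3$, we put $\alpha_\nu=|\langle Sd_{\nu,0},d_{\nu,1}\rangle|$.*

*iii) The area of a tree is $\sum_{\nu\text{ marked}}\pi_\nu\alpha_\nu$. Its energy is $\sum_{\nu\text{ leaf}}\pi_\nu\|x_\nu\|^2$. Its rank is the largest number of marked nodes on a branch.*

*iv) $\mathcal A_N(S)$ is the supremum of the areas of trees of rank at most $N$ and energy at most $1$. $\mathcal V_N(S)$ is the same supremum restricted to trees whose points lie in the unit ball.*

A tree is simply a finite martingale with some marked steps. Since $\sum_jd_{\nu,j}=0$, the number $\langle Sd_{\nu,j},d_{\nu,j+1}\rangle$ does not depend on $j$. Unless stated otherwise, we order the children so that it equals $\alpha_\nu$. If they carry the points $x,y,z$, then
$$3\alpha_\nu=|\langle S(y-x),z-y\rangle|.\tag{2}$$

Both $\mathcal A_N$ and $\mathcal V_N$ are nondecreasing in $N$. They are finite. Indeed, $\alpha_\nu\le\frac{\|S\|}3\sum_j\|d_{\nu,j}\|^2\le\frac{4\|S\|}3\sum_j\|x_\nu+d_{\nu,j}\|^2$, so Jensen's inequality gives $\mathcal V_N(S)\le\mathcal A_N(S)\le4N\|S\|$.

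A Banach space is a *UMD space* if changing the signs of the differences of a finite martingale increases its $L^2$ norm by at most a fixed factor. Such spaces are reflexive, and they include $L^p$ for $1<p<\infty$. We will need four known results.

**Proposition 2.3.**

*i) The range of a nonatomic $\mathbb R^m$-valued measure is convex.*

*ii) If two measurable subsets of the unit sphere of $\mathbb R^m$ are at distance at least $r$, one of them has normalized measure at most $2e^{-cmr^2}$, where $c>0$ is absolute.*

*iii) The UMD property passes to duals and finite products, and it suffices to test it on dyadic martingales. For each UMD space there is a constant $c$ with the following property. If two finite martingales $\Phi,\Phi'$ for the same filtration have the same starting point, and their differences have the same conditional distributions given the past, then $\|\Phi'\|_{L^2}\le c\|\Phi\|_{L^2}$.*

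*iv) Let $X_0,X_1$ be $\mathbb C^m$ with two norms, and let $X_\theta$ be their complex interpolation space. Then $\|x\|_\theta\le\|x\|_0^{1-\theta}\|x\|_1^\theta$. A linear or bilinear map with norms $M_0,M_1$ at the endpoints has norm at most $M_0^{1-\theta}M_1^\theta$ at $\theta$. The spaces of pairs $\ell_{r_0}^2(X_0)$ and $\ell_{r_1}^2(X_1)$ interpolate isometrically to $\ell^2_r(X_\theta)$, where $1/r=(1-\theta)/r_0+\theta/r_1$.*

*Proof.* For Lyapunov's theorem (i), see Theorem 5.5 of [22]. For Lévy's inequality (ii), see [13]. For (iii), which includes theorems of Maurey, Hitczenko and McConnell, see Sections 4.2 and 4.4 of [9]. For (iv), see Chapters 4 and 5 of [1]. □

## 3 Statement of the algorithms

The first algorithm works in a Hilbert space, where $I+T$ is bijective because $T$ is continuous and monotone. It makes one query per iteration, namely the orthogonal projection $P_C$.

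**Algorithm I (Peaceman–Rachford).**

1. Initialization: $w^0=0$.
2. Iterative step:
$$z^k=w^{k-1}-T(w^{k-1}),\qquad x^k=P_C(z^k),\qquad w^k=(I+T)^{-1}(2x^k-z^k).\tag{3}$$

The second is an extragradient method for a skew $T$. It requires a continuous convex auxiliary function $g$ and, like (1), makes two queries per iteration.

**Algorithm II (dual extrapolation).**

1. Initialization: $f_1=g$.
2. Iterative step:
$$x^k\in\operatorname*{argmin}_Cf_k,\qquad y^k\in\operatorname*{argmin}_C\big(f_k+\langle Tx^k,\cdot\rangle\big),\qquad f_{k+1}=f_k+\tfrac12\langle Ty^k,\cdot\rangle.\tag{4}$$

## 4 Complexity analysis

We deal first with the upper bounds.

**Proposition 4.1.** *Let $B$ be a Hilbert space and $L>0$. If $T$ is continuous and monotone and $\|T(y)-T(0)\|\le L$ for all $y\in U$, then $\mathcal E_N(T)\le L/(2N)$.*

*Proof.* Dividing $T$ by $L$, assume that $L=1$. Run Algorithm I and fix $y\in C$. Monotonicity gives
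$$\|z^{k+1}-y+T(y)\|\le\|w^k+T(w^k)-y-T(y)\|.$$
Put $a=x^k-y$ and $b=z^k-x^k+T(y)$. By (3), the vector on the right is $a-b$, while $z^k-y+T(y)=a+b$. Since $\langle z^k-x^k,x^k-y\rangle\ge0$, we get
$$\|w^k+T(w^k)-y-T(y)\|^2\le\|z^k-y+T(y)\|^2-4\langle T(y),x^k-y\rangle.\tag{5}$$
Summing over $k$ and using monotonicity once more,
$$4\sum_{k=1}^N\langle T(y),x^k-y\rangle\le\|T(y)-T(0)-y\|^2\le2 .$$
So the average of $x^1,\dots,x^N$, which lies in $C$, has gap at most $1/(2N)$. □

**Proposition 4.2.** *If $B$ is reflexive and $T$ is skew, then $\mathcal E_{2N}(T)\le5\mathcal V_N(T)/N$.*

*Proof.* Fix $R>1$, and put $V=R^2\mathcal V_N(T)$ and $\eta=V/N$. For $x\in RU$ define
$$g(x)=\inf\sum_{\nu\text{ marked}}\pi_\nu(\eta-\alpha_\nu),$$
the infimum being over all trees in $RU$, of any rank, whose root carries $x$. The tree with one node shows that $g\le0$.

We claim that $g\ge-V$. In a given tree, call a marked node *initial* if its position among the marked nodes of its branch is $1,N+1,2N+1,\dots$. Consider the subtree which starts at an initial node $\nu$ and is cut off at the next initial nodes. It has rank at most $N$, so it contributes at most $\pi_\nu V$ to the area. A branch with $\tau$ marked nodes has at most $1+\tau/N$ initial nodes. Averaging over branches, we find that the area is at most
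$$V\sum_{\nu\text{ initial}}\pi_\nu\le V+\eta\sum_{\nu\text{ marked}}\pi_\nu ,$$
which proves the claim.

Joining two trees under an unmarked root shows that $g$ is convex. Joining three trees under a marked root and using (2) gives
$$3g\Big(\frac{x+y+z}3\Big)\le g(x)+g(y)+g(z)+3\eta-|\langle T(y-x),z-y\rangle|.\tag{6}$$
Being bounded and convex on $RU$, the function $g$ is Lipschitz continuous on $U$. Extend $g|_U$ to a Lipschitz convex function on $B$, and run Algorithm II with this extension.

Each $f_k$ differs from $g$ by a linear function, and so satisfies (6) on $U$. Let $m_k=\min_Cf_k=f_k(x^k)$ and take $z\in C$. The centroid of $x^k,y^k,z$ lies in $C$, so (6) yields
$$2m_k\le f_k(y^k)+f_k(z)+3\eta+\langle T(y^k-x^k),z-y^k\rangle .$$
By (4), $f_k(y^k)\le f_k(z)+\langle Tx^k,z-y^k\rangle$. Hence
$$2m_k\le2f_k(z)+3\eta+\langle Ty^k,z\rangle=2f_{k+1}(z)+3\eta .$$
Thus $m_{k+1}\ge m_k-3\eta/2$, and so $m_{N+1}\ge-5V/2$.

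Let $\hat x$ be the average of $y^1,\dots,y^N$. For $z\in C$ we have $g(z)+\frac N2\langle T\hat x,z\rangle\ge-5V/2$. Since $g(z)\le0$,
$$\langle Tz,\hat x-z\rangle=-\langle T\hat x,z\rangle\le5V/N .$$
Letting $R\to1$ completes the proof. □

For the lower bounds we build $C$ one vertex at a time. The next lemma gives control over the subgradient in the answer, whatever the query may be.

**Lemma 4.3.** *Let $f$ be a query, $K\subset B$ a compact convex set, possibly empty, and $M\subset B$ a nonempty compact set. There exist $z\in M$ and an answer $(x,n)$ to $f$ on $\operatorname{conv}(K\cup\{z\})$ such that*
$$\langle n,z-z'\rangle\ge0\quad\forall z'\in M.$$

*Proof.* Write $K(z)=\operatorname{conv}(K\cup\{z\})$, $t(z)=\min_{K(z)}f$ and $t_0=\min_Kf$, with $t_0=+\infty$ if $K$ is empty. For every answer $(x,n)$ on $K(z)$ we have
$$t(z')\le t(z)<t_0\ \Longrightarrow\ \langle n,z'\rangle\le\langle n,z\rangle.\tag{7}$$
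Indeed, since $t(z')<t_0$, a minimizer on $K(z')$ has the form $x'=\lambda z'+(1-\lambda)c$ with $\lambda>0$ and $c\in K$. (If $K$ is empty, $x'=z'$ and $\lambda=1$.) Then
$$0\ge f(x')-f(x)\ge\langle n,x'-x\rangle\ge\lambda\langle n,z'-x\rangle,$$
so that $\langle n,z'\rangle\le\langle n,x\rangle\le\langle n,z\rangle$.

The function $t$ is continuous because $K$ is compact. Let $z$ maximize it on $M$. If $t(z)<t_0$, the result follows from (7).

Otherwise $t(z)=t_0$, and there is an answer $(x,n)$ on $K(z)$ with $x\in K$. Let $\tilde z$ maximize $\langle n,\cdot\rangle$ on $M$. Then $\langle n,\tilde z-x\rangle\ge\langle n,z-x\rangle\ge0$. So $(x,n)$ is also an answer on $K(\tilde z)$, and $\tilde z$ has the required property. □

**Lemma 4.4.** *Let $s_1,\dots,s_{N+1}\in U$ and $C_k=\operatorname{conv}\{s_1,\dots,s_k\}$. Suppose that, for each $k\le N$, the $k$-th query of a method receives an answer $(x^k,n^k)$ on $C_k$, and that*
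$$\langle n^k,s_j-s_k\rangle\ge0\qquad(k<j\le N+1).\tag{8}$$
*Then all these pairs are answers both on $C_N$ and on $C_{N+1}$. If moreover the method is feasible and $T$ is skew, then*
$$\operatorname{gap}_{C_{N+1}}(\hat x)\ge\min_{k\le N}\langle Ts_{N+1},s_k\rangle .$$

*Proof.* We have $\langle n^k,s_j-x^k\rangle\ge0$ for $j\le k$ by definition, and then for $j>k$ by (8). This proves the first statement. It follows that a feasible method must output a point of $C_N$. Taking $y=s_{N+1}$ in the definition of the gap gives the second statement. □

In the constructions below, $C_0=\emptyset$.

**Proposition 4.5.** *Let $E$ be a finite dimensional subspace of a Hilbert space $B$, with $\dim E\ge2N$, and let $J$ be a rotation of $E$. Let $a_k,b_k>0$ satisfy $\sum_{k=1}^N(a_k^2+b_k^2)\le1$. For every method with $N$ queries one can choose answers, and an orthonormal system $u_1,Ju_1,\dots,u_N,Ju_N$ in $E$, with the following property. Put*
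$$q_k=\sum_{i\le k}(a_iu_i-b_iJu_i),\qquad s_k=q_{k-1}+a_ku_k\qquad(k\le N),\tag{9}$$
*and let $F_k$ be the orthogonal complement in $E$ of $\{u_i,Ju_i:i<k\}$. Then the hypotheses of Lemma 4.4 hold for every $s_{N+1}\in(q_N+F_{N+1})\cap U$.*

*Proof.* Each $F_k$ is invariant under $J$. When the $k$-th query is made, apply Lemma 4.3 with $K=C_{k-1}$ and
$$M=\{q_{k-1}+a_ku:u\in F_k,\ \|u\|=1\}.$$
This selects $u_k$ and an answer $(x^k,n^k)$ on $C_k$. The functional $n^k$ attains its maximum over the unit sphere of $F_k$ at $u_k$, so it vanishes on $F_k\cap u_k^\perp$. That subspace contains $s_j-s_k$ for all $j>k$, whence (8). □

In the next theorem, a *randomized method* is a measurable family of feasible methods indexed by a random seed.

**Theorem 4.6.** *Let $J$ be a rotation of a Hilbert space $B$.*

*i) If $\dim B\ge2N$, then $\mathcal E_N(J)=1/(2N)$. In particular, Proposition 4.1 is sharp.*

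*ii) If $\dim B=\infty$, every randomized method with $N$ queries, all in $\mathcal F$, satisfies $\sup_{C\in\mathcal C}\mathbb E\operatorname{gap}_C(\hat x)\ge1/(2N)$.*

*Proof.* i) Use Proposition 4.5 on an invariant subspace of dimension $2N$, with $a_k=b_k=(2N)^{-1/2}$ and $s_{N+1}=q_N$. The planes spanned by $u_i,Ju_i$ are orthogonal and invariant, so
$$\langle Jq_N,s_k\rangle=\langle J(a_ku_k-b_kJu_k),a_ku_k\rangle=a_kb_k=\frac1{2N}.$$
Now apply Lemma 4.4 and Proposition 4.1.

ii) Fix $\delta>0$ and put $R=\sqrt{2N}+2N\delta$. By homogeneity we may work with subsets of $RU$ and divide the gap by $R^2$ at the end.

Take an invariant subspace $E$ of large finite dimension. Choose $u_1,\dots,u_N$ successively, with $u_k$ uniform on the unit sphere of $F_k$. Define $s_k$ by (9) with $a_k=b_k=1$, and put $s_{N+1}=q_N$. Let $D_k$ be the closed ball in $E$ with center $s_k$ and radius $2(N+1-k)\delta$. Let $K_k=\operatorname{conv}(D_1\cup\dots\cup D_k)\subset RU$.

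Fix the seed, and answer the $k$-th query on $K_k$. Let $e_k$ be the orthogonal projection of $n^k$ onto $E$, normalized to length $1$ unless it is zero. It depends only on $u_1,\dots,u_k$. Consider the event
$$|\langle e_k,Ju_k\rangle|\le\delta\quad(k\le N),\qquad|\langle e_k,u_i\rangle|,\ |\langle e_k,Ju_i\rangle|\le\delta\quad(k<i\le N).\tag{10}$$
For $j>k$, the vector $s_j-s_k$ is a signed sum of at most $2(j-k)$ of the vectors tested against $e_k$ in (10). On this event, the choice of radii therefore gives
$$\min_{D_j}\langle e_k,\cdot\rangle\ge\min_{D_k}\langle e_k,\cdot\rangle .$$
So our pairs are the unique answers both on $K_N$ and on $K_{N+1}$. Then $\hat x\in K_N$, and testing with $y=q_N$ gives
$$\operatorname{gap}_{K_{N+1}}(\hat x)\ge1-(2N)^{3/2}\delta .$$

It remains to show that the probability of (10) tends to $1$ as $\dim E\to\infty$, uniformly in the seed. The result then follows by averaging over the seed and letting $\delta\to0$. For the inequalities with $i>k$ this is clear, since a fixed unit vector is nearly orthogonal to most points of a high dimensional sphere.

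For the first inequality, condition on $u_1,\dots,u_{k-1}$. This fixes the $k$-th query $f$. Write $t(u)$ and $e(u)$ for $\min_{K_k}f$ and $e_k$ as functions of $u=u_k$, and let $t_0=\min_{K_{k-1}}f$. On $\{t=t_0\}$, strict convexity makes the minimizer, and hence $e(u)$, independent of $u$. The preceding remark applies there.

We are left with the two sets
$$Z_\pm=\{u:t(u)<t_0,\ \pm\langle e(u),Ju\rangle>\delta\}.$$
Let $Z$ be one of them, of positive measure, and let $\tau$ be a median of $t$ on $Z$. The sets $Z'=Z\cap\{t\le\tau\}$ and $Z''=Z\cap\{t\ge\tau\}$ each have at least half the measure of $Z$.

The proof of (7) remains valid when $z,z'$ are replaced by balls of equal radius centered at them. In that case $x'=\lambda(z'+h)+(1-\lambda)c$, and one gets $\langle n,z'+h\rangle\le\langle n,x\rangle\le\langle n,z+h\rangle$. Hence $\langle e(u),u'\rangle\le\langle e(u),u\rangle$ for $u'\in Z'$ and $u\in Z''$.

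Put $\gamma=\sqrt{1+\delta^2}$ and $O=(I\pm\delta J)/\gamma$, with the sign that defines $Z$. For such $u$ and $u'$,
$$\|Ou-u'\|\ge\langle e(u),Ou-u\rangle\ge\frac1\gamma-1+\frac{\delta^2}\gamma=\gamma-1>0 .$$
Since $O$ is an isometry of $F_k$, Proposition 2.3(ii), applied to $OZ''$ and $Z'$, shows that the measure of $Z$ tends to $0$ uniformly. □

Our main result replaces the Euclidean spheres of Proposition 4.5 by triangles, and orthogonality by Lyapunov's theorem.

**Theorem 4.7.** *Let $X$ be reflexive and $S:X\to X^*$ skew. Let $B=L^2([0,1];X)$, and define $T$ by $\langle Tx,y\rangle=\int_0^1\langle Sx(t),y(t)\rangle\,dt$. Then, for all $N\ge2$,*
$$\frac{\mathcal A_N(S)}{14N}\le\mathcal E_N(T)\le\frac{15\,\mathcal A_N(S)}N .$$

*Proof.* A tree in $B$, evaluated at almost any $t$, is a tree in $X$ with the same weights and marks. If the rank is at most $N$, the area of the latter tree is at most $\mathcal A_N(S)$ times its energy. Integrating in $t$, we get $\mathcal V_N(T)\le\mathcal A_N(S)$. The upper bound now follows from Proposition 4.2 with $\lfloor N/2\rfloor\ge N/3$ iterations.

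For the lower bound, take a tree in $X$ of rank at most $N$, energy at most $1$ and area $a$. Fix a feasible method with $N$ queries.

*Step 1: spreading the area over $N$ rounds.* Join $2N-1$ copies of the tree, with equal weights, under a new unmarked root. This preserves the energy. Index the copies by $\ell=1-N,\dots,N-1$. In copy $\ell$, give the label $i+\ell$ to the $i$-th marked node of each branch, provided that $1\le i+\ell\le N$. All other nodes are unlabelled.

Labels increase strictly along branches. Each marked node of the original tree receives a given label $k$ in exactly one copy, so
$$\sum_{\nu\text{ labelled }k}\pi_\nu\alpha_\nu=\frac a{2N-1}\qquad(1\le k\le N).\tag{11}$$

*Step 2: fair partitions.* Let $X'$ be the finite dimensional span of the points of the tree. Call a partition of a measurable set $I\subset[0,1]$ into sets $I^j$ *fair*, with proportions $\theta_j$, if $|I^j|=\theta_j|I|$ and
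$$\langle n,v1_{I^j}\rangle=\theta_j\langle n,v1_I\rangle$$
for all $v\in X'$ and every $n$ which has occurred in an answer so far.

The set functions $I\mapsto\langle n,v1_I\rangle$ are absolutely continuous measures, and it suffices to let $v$ run over a basis of $X'$. By Proposition 2.3(i), fair partitions exist for all proportions. For each such $n$ and all $v_j\in X'$, they satisfy
$$\sum_j\theta_jv_j=0\ \Longrightarrow\ \Big\langle n,\sum_jv_j1_{I^j}\Big\rangle=0.\tag{12}$$

We will assign to the nodes sets $I_\nu$ of measure $\pi_\nu$, starting with $[0,1]$ at the root. To *expand* a node means to distribute a fair partition of its set among its children. The *front* consists of the nodes which have a set and have not been expanded. The *current function* is $\sum x_\nu1_{I_\nu}$, summed over the front. Each expansion changes the current function by a term of the form appearing in (12).

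*Step 3: answering the $k$-th query.* Assume that the nodes with labels below $k$ have been expanded, and that no other labelled node has. Expand unlabelled nodes until the front contains only leaves and labelled nodes. All nodes labelled $k$ are now in the front. Let $q$ be the current function.

For each $\nu$ labelled $k$, take a fair partition of $I_\nu$ into three sets $I_\nu^j$, $j\in\mathbb Z_3$, of equal measure. Put
$$u_{\nu,j}=\tfrac17\big(4d_{\nu,j}+2d_{\nu,j+1}+d_{\nu,j+2}\big).$$
Direct computation gives
$$\sum_ju_{\nu,j}=0,\qquad 2u_{\nu,j}-u_{\nu,j+1}=d_{\nu,j},\qquad\langle Sd_{\nu,j},u_{\nu,j}\rangle=\frac{\alpha_\nu}7.\tag{13}$$
Define three candidates
$$z_r=q+\sum_{\nu\text{ labelled }k}\ \sum_ju_{\nu,j+r}1_{I_\nu^j}\qquad(r\in\mathbb Z_3).$$
Lemma 4.3, with $K=C_{k-1}$ and $M=\{z_0,z_1,z_2\}$, selects $s_k=z_r$ and an answer $(x^k,n^k)$ on $C_k$. Now expand each $\nu$ labelled $k$, using the partition already chosen, by giving $I_\nu^j$ to its child number $j+r$. By (13), the current function becomes $q_k=2z_r-z_{r+1}$. Therefore
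$$\langle n^k,q_k-s_k\rangle=\langle n^k,z_r-z_{r+1}\rangle\ge0.\tag{14}$$
After round $N$, expand all remaining nodes other than leaves, and let $s_{N+1}$ be the final function.

*Step 4: verification.* For $j>k$, the difference $s_j-q_k$ is a sum of terms as in (12), for partitions chosen after $n^k$ was known. Thus $\langle n^k,s_j-q_k\rangle=0$, and (14) gives (8).

The square of $\|s_{N+1}\|$ is the energy, so $\|s_{N+1}\|\le1$. The function $q_k$ is the conditional expectation of $s_{N+1}$ with respect to the front after round $k$, so $\|q_k\|\le1$. The three points $x_\nu+u_{\nu,j}$ arise from the points $x_\nu+d_{\nu,j}$ through a doubly stochastic matrix. Convexity of the squared norm then gives $\|s_k\|\le\|q_k\|\le1$.

Finally, $s_k$ is constant on each set of that front, and it equals $q_k$ outside the sets $I_\nu$ with label $k$. Using (13) and (11),
$$\langle Ts_{N+1},s_k\rangle=\langle Tq_k,s_k\rangle=\sum_{\nu\text{ labelled }k}\frac{\pi_\nu}3\sum_j\langle S(x_\nu+d_{\nu,j}),x_\nu+u_{\nu,j}\rangle=\frac a{7(2N-1)}.$$
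Lemma 4.4 gives $\mathcal E_N(T)\ge a/(14N)$, and we take the supremum over trees. □

## 5 Applications

We first identify the spaces in which the Banach space analogue of the rotation keeps the Hilbertian rate.

**Corollary 5.1.**

*i) If $B$ is a UMD space, there is a constant $c_B$ such that $\mathcal E_N(T)\le c_B\|T\|/N$ for every skew $T$ and every $N$.*

*ii) Let $Y$ be reflexive, let $X=Y\times Y^*$ with the norm $(\|y\|^2+\|y^*\|^2)^{1/2}$, and let $S(y,y^*)=(y^*,-y)$. For the pointwise operator $T$ on $L^2([0,1];X)$, we have $\mathcal E_N(T)=O(1/N)$ if and only if $Y$ is a UMD space.*

*Proof.* i) Regard a tree as a martingale $\Phi$ which stays constant after reaching a leaf. Let $\Phi'$ have the same start and the same increments, except that it moves by $d_{\nu,j+1}$ whenever $\Phi$ moves by $d_{\nu,j}$ at a marked node.

Increments at different times contribute nothing to $\mathbb E\langle T\Phi,\Phi'\rangle$, by the martingale property. Equal increments contribute nothing either, since $T$ is skew. So this expectation, taken at the final time, is the area of the tree. By Proposition 2.3(iii), it is at most $c\|T\|$ times the energy. Hence
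$$\mathcal V_N(T)\le\mathcal A_N(T)\le c\|T\|,\tag{15}$$
and Proposition 4.2 applies. The case $N=1$ is trivial.

ii) If $Y$ is a UMD space, so is $X$. Then (15), applied to $S$, and Theorem 4.7 give the rate.

Conversely, suppose that the rate holds. By Theorem 4.7, $a:=\sup_N\mathcal A_N(S)<\infty$. Consider martingales on the complete ternary tree of depth $N$, with equal weights and a fixed order of the children. Let $\Phi$ be $Y$-valued and start at $0$. Given signs $\varepsilon_1,\dots,\varepsilon_N$, define $W_\varepsilon\Phi$ by replacing each triple of increments $(y_j)$ at step $k$ with
$$\big(\varepsilon_k(y_{j+1}-y_{j-1})/\sqrt3\big)_{j\in\mathbb Z_3}.$$
Let $\Psi$ be a $Y^*$-valued martingale, with increments $(y_j^*)$. Mark all nodes of the tree $(\Phi,\Psi)$ other than its leaves. At each of them,
$$\alpha_\nu=\Big|\frac13\sum_j\big(\langle y_j^*,y_{j+1}\rangle-\langle y^*_{j+1},y_j\rangle\big)\Big|=\Big|\frac13\sum_j\langle y_j^*,y_{j+1}-y_{j-1}\rangle\Big|.$$
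It follows that
$$\sqrt3\,|\mathbb E\langle\Psi,W_\varepsilon\Phi\rangle|\le a\big(\|\Phi\|_{L^2}^2+\|\Psi\|_{L^2}^2\big).$$
By duality, $\|W_\varepsilon\|\le2a/\sqrt3$. On triples with sum zero, the map $(y_j)\mapsto((y_{j+1}-y_{j-1})/\sqrt3)$ has square $-I$. So $-W_\varepsilon W_{(1,\dots,1)}$ multiplies the $k$-th difference by $\varepsilon_k$, and its norm is at most $4a^2/3$.

This bound passes to dyadic martingales. Replace each dyadic step, with increments $\pm v$, by a block of $\ell$ ternary steps. Within the block use the increments $(v,-v,0)$ until one of the first two outcomes occurs, and zero increments afterwards. If neither occurs, stop the martingale. Use one sign throughout each block and let $\ell\to\infty$. By Proposition 2.3(iii), $Y$ is a UMD space. □

Uniformly convex and uniformly smooth spaces carry auxiliary functions with properties H1–H5 of [10] (see Proposition 2.5 there). The next example shows that no positive exponent of convergence is valid in all these spaces, whichever auxiliary functions are used.

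**Corollary 5.2.** *Let $2<p<\infty$ and $1/p+1/p'=1$. There is a Banach space $B$ satisfying Clarkson's inequality*
$$\big(\|x+y\|^p+\|x-y\|^p\big)^{1/p}\le2^{1/p}\big(\|x\|^{p'}+\|y\|^{p'}\big)^{1/p'},\tag{16}$$
*hence uniformly convex and uniformly smooth, and a skew operator $T$ on $B$ with $\|T\|\le1$, such that*
$$\tfrac1{17}N^{-2/p}\le\mathcal E_N(T)\le60N^{-2/p}\qquad(N\ge2).$$

*Proof.* Take the complete ternary tree of depth $m$, with equal weights and all nodes other than leaves marked. Let $H_m$ be the orthogonal sum of Euclidean planes, one for each marked node, and let $J$ rotate every plane by $\pi/2$. In the plane of $\nu$ choose unit vectors $d_{\nu,0},d_{\nu,1},d_{\nu,2}$ with sum zero. Starting from $0$ at the root, these increments define points $x_\nu$ which span $H_m$.

Two branches use the same vectors until they separate, and different planes after the node of separation. Only that node can contribute to $\langle Jx_\nu,x_\mu\rangle$. Hence $|\langle Jx_\nu,x_\mu\rangle|\le1$ for all nodes $\nu,\mu$.

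On the complexification of $H_m$, let $\|\cdot\|_0$ be the norm whose unit ball is the complex absolutely convex hull of the $x_\nu$. Let $\|\cdot\|_1$ be the Euclidean norm. The complex bilinear extension of $\langle J\cdot,\cdot\rangle$ has norm at most $1$ for both. Let $X_m$ be the real space $H_m$ with the interpolated norm at $\theta=2/p$. By Proposition 2.3(iv), the form has norm at most $1$ on $X_m$, and $\|x_\nu\|\le m^{1/p}$.

The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $1$ from $\ell_1^2$ to $\ell^2_\infty$ for $\|\cdot\|_0$. It has norm $\sqrt2$ on $\ell_2^2$ for $\|\cdot\|_1$. Interpolating, we obtain (16) in $X_m$.

Let $X$ be the $\ell_2$-sum of the $X_m$, and let $S$ be given by the sum of the forms. Take $B$ and $T$ as in Theorem 4.7. Since $p'\le2\le p$, Minkowski's inequality carries (16) over to $X$ and $B$. The tree in $X_N$ has rank $N$, area $N\sqrt3/2$ and energy at most $N^{2/p}$. So $\mathcal A_N(S)\ge\frac{\sqrt3}2N^{1-2/p}$, and Theorem 4.7 gives the lower bound.

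For the upper bound, let $h=\|\cdot\|^p$ on $B$. Inequality (16) implies that
$$h(x+d/2)+h(d/2)\le\tfrac12\big(h(x)+h(x+d)\big),$$
and therefore $h(x+d)\ge h(x)+\langle h'(x),d\rangle+2^{1-p}\|d\|^p$. At a marked node of any tree in $U$ we have $\alpha_\nu\le\|d_{\nu,i}\|\|d_{\nu,j}\|$ for $i\ne j$. By the arithmetic-geometric mean inequality,
$$\frac13\sum_jh(x_\nu+d_{\nu,j})-h(x_\nu)\ge2^{1-p}\alpha_\nu^{p/2}.$$
The corresponding differences at unmarked nodes are nonnegative. Summing over the tree gives $\sum\pi_\nu\alpha_\nu^{p/2}\le2^{p-1}$. If the rank is at most $n$, the marked nodes have total weight at most $n$. Hölder's inequality then yields $\mathcal V_n(T)\le4n^{1-2/p}$. Apply Proposition 4.2 with $n=\lfloor N/2\rfloor$. □

The space $L^p$ also satisfies (16), yet all its skew operators admit the rate $1/N$, by Corollary 5.1(i). So the exponents in (16) do not determine the number of minimizations needed.

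We turn to strongly monotone operators, for which the natural error is the distance to the solution.

**Theorem 5.3.** *Let $B$ be a Hilbert space, $0<\varphi<\pi/2$ and $T(x)=Qx+b$, where $Q$ is orthogonal and $\langle Qx,x\rangle\ge\cos\varphi\,\|x\|^2$ for all $x$. Assume that $Q=\cos\varphi\,I+\sin\varphi\,J$ on an infinite dimensional closed subspace, with $J$ a rotation of that subspace. Among all deterministic methods with $N$ queries, feasible or not, the smallest worst-case distance from $\hat x$ to the solution of* VIP$(T,C)$*, over $C\in\mathcal C$, is exactly $\tan^N(\varphi/2)$.*

*Proof.* Put $\rho=\tan(\varphi/2)$. Run Algorithm I and take for $y$ the solution $x^*$ in (5). This gives
$$\|(I+Q)(w^k-x^*)\|\le\|(I-Q)(w^{k-1}-x^*)\|.$$
For all $v$ we have $\|(I+Q)v\|\ge2\cos(\varphi/2)\|v\|$ and $\|(I-Q)v\|\le2\sin(\varphi/2)\|v\|$. Hence $\|w^N-x^*\|\le\rho^N\|x^*\|\le\rho^N$.

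For the lower bound, choose a $J$-invariant subspace $E$ of dimension $2N+2$ orthogonal to $b$. Apply Proposition 4.5 with
$$(a_k,b_k)=\sqrt{1-\rho^2}\,\rho^{k-1}\big(\cos(\varphi/2),\sin(\varphi/2)\big).$$
These numbers satisfy $a_k\sin\varphi-b_k\cos\varphi=b_k$ and $b_k^2=\rho^{2k}\cos\varphi$.

Take $v\in F_{N+1}$ with $\|v\|=\rho^N$, and let $y$ be either of the unit vectors $q_N\pm v$. The component $h_k$ of $y$ in $F_{k+1}$ has norm $\rho^k$, and $y-s_k=h_k-b_kJu_k$. Therefore
$$\langle T(y),y-s_k\rangle=\rho^{2k}\cos\varphi-b_k(a_k\sin\varphi-b_k\cos\varphi)=0\qquad(k\le N).$$
So $y$ is the solution on $\operatorname{conv}(C_N\cup\{y\})$. By Lemma 4.4, the same answers are valid for both choices of $y$. The two solutions are $2\rho^N$ apart, so $\hat x$ is at distance at least $\rho^N$ from one of them. □

Consider now $F(x)=Ax+b$ on $(L^2[0,t_f])^m$, where $A$ is a constant nonsymmetric matrix. Suppose that its symmetric part $A_s$ is positive definite, and let $A_a=A-A_s$. Put the skew matrix $A_s^{-1/2}A_aA_s^{-1/2}$ in real normal form and rescale its planes. This gives an invertible $P$ such that $P^{\mathsf T}AP$ is block diagonal, each block being either $1$ or a plane rotation through an angle $\varphi_j\in(0,\pi/2)$. The numbers $\pm i\tan\varphi_j$ are the nonzero eigenvalues of $A_s^{-1}A_a$.

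The substitution $x=Px'$ takes queries to queries and turns $F$ into $P^{\mathsf T}APx'+P^{\mathsf T}b$. So Theorem 5.3 applies in the norm $\|P^{-1}x\|$, with $\varphi=\max_j\varphi_j$.

The differential game operator in Section 5 of [10] has this form. After a permutation of coordinates, its matrix has the blocks
$$1,\qquad1,\qquad a_1\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad a_2\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
In both $2\times2$ blocks, $\tan^2\varphi=\det A_a/\det A_s=1/3$. Thus $\varphi=\pi/6$ for all $a_1,a_2>0$, and $\tan(\varphi/2)=2-\sqrt3$. When the feasible set is an unknown closed convex subset of the unit ball of the norm above, $N$ convex minimizations locate the solution to within $(2-\sqrt3)^N$, and no deterministic method guarantees a smaller error. This statement concerns the operator of the game; it does not restrict methods which exploit an explicit description of its constraints.

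## References

[1] Bergh, J., Löfström, J. *Interpolation Spaces: An Introduction.* Springer, Berlin (1976).

[2] Burkholder, D.L. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Annals of Probability* **9** (1981) 997–1011.

[3] Cohen, G. Auxiliary problem principle extended to variational inequalities. *Journal of Optimization Theory and Applications* **59** (1988) 325–333.

[4] Dafermos, S. An iterative scheme for variational inequalities. *Mathematical Programming* **26** (1983) 40–47.

[5] Davis, D., Yin, W. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering.* Springer, Cham (2016) 115–163.

[6] Foster, D.J., Rakhlin, A., Sridharan, K. ZigZag: a new approach to adaptive online learning. *Conference on Learning Theory* (2017).

[7] Giselsson, P. Tight global linear convergence rate bounds for Douglas–Rachford splitting. *Journal of Fixed Point Theory and Applications* **19** (2017) 2241–2270.

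[8] Grimmer, B., Liu, N. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. Preprint, Optimization Online (2026).

[9] Hytönen, T., van Neerven, J., Veraar, M., Weis, L. *Analysis in Banach Spaces, Volume I.* Springer, Cham (2016).

[10] Iusem, A.N., Nasri, M. Korpelevich's method for variational inequality problems in Banach spaces. *Journal of Global Optimization* **50** (2011) 59–76.

[11] Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* **12** (1976) 747–756.

[12] Lan, G. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550 (2013).

[13] Ledoux, M. *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence (2001).

[14] Lions, P.-L., Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis* **16** (1979) 964–979.

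[15] Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026).

[16] Nemirovski, A.S. Information-based complexity of linear operator equations. *Journal of Complexity* **8** (1992) 153–175.

[17] Nemirovski, A.S. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization* **15** (2004) 229–251.

[18] Nesterov, Y. Dual extrapolation and its applications to solving variational inequalities and related problems. *Mathematical Programming* **109** (2007) 319–344.

[19] Ouyang, Y., Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming* **185** (2021) 1–35.

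[20] Park, J., Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. *International Conference on Machine Learning* (2022).

[21] Pisier, G. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* **20** (1975) 326–350.

[22] Rudin, W. *Functional Analysis*, second edition. McGraw-Hill, New York (1991).

[23] Sherman, J. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *ACM Symposium on Theory of Computing* (2017) 452–460.

[24] Srebro, N., Sridharan, K., Tewari, A. On the universality of online mirror descent. *Advances in Neural Information Processing Systems* **24** (2011).

[25] Thekumparampil, K.K., Jain, P., Netrapalli, P., Oh, S. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. arXiv:2010.01848 (2020).

[26] Woodworth, B., Srebro, N. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003 (2016).
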